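# Exact dynamic-programming updates in POMDPs with few nearly optimal vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Cassandra, and Kaelbling showed that the exact dynamic-programming update of a partially observable Markov decision process (POMDP) takes time polynomial in the input size and in the number of vectors needed to represent the value functions of all the actions. We show that only the nearly optimal vectors need be counted. Let $N(\varepsilon)$ be the number of these vectors that come within an $\varepsilon$ fraction of the value range of being optimal, so that the earlier bound is polynomial in $N(1)$. We give a deterministic algorithm that computes the exact update of an input of size $L$ in time $N(1/2)\,\mathrm{poly}(L)$, which can be exponentially faster. For every $\varepsilon>0$, a second version runs in time $n^{O(\log n/\varepsilon^2)}$, where $n=L+N(\varepsilon)$. If 3SAT requires time $2^{m^{1-o(1)}}$, then $1/2$ is the exact threshold for polynomial time, and the exponent $\log n/\varepsilon^2$ is essentially optimal below it.

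## 1 Introduction

A dynamic-programming update extends a POMDP value function by one decision step. The standard exact methods first build a value function for each action and then take the upper envelope. Littman, Cassandra, and Kaelbling [12] proved that their witness algorithm does this in time polynomial in the total size of the intermediate functions. They also proved that time polynomial in the size of the envelope alone is unattainable unless $\mathcal{RP}=\mathcal{NP}$. Later methods [4, 6] solve smaller linear programs, but they build the same intermediate functions. They therefore pay for describing an action in detail even where it is a very poor choice.

This paper determines how much of that cost can be avoided. We place the two results of [12] at the ends of a scale indexed by a tolerance $\varepsilon$, and give an algorithm, *seeded search*, that explores only the vectors within that tolerance of optimal. The tolerance affects the running time alone: the output is always the exact minimal representation. The algorithm is polynomial for $\varepsilon\ge 1/2$, which strictly extends the theorem on the witness algorithm. It is quasi-polynomial for every constant or inverse-polylogarithmic $\varepsilon$. Conditional lower bounds match both the threshold and the exponent.

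## 2 Problem Formulation

We use the model of [12]. There are finite sets $S$, $Z$, and $A$ of states, observations, and actions, with $|S|\ge2$. The entry $P(z,a)[i,j]$ is the probability that action $a$ in state $i$ leads to state $j$ and observation $z$. The reward vector of $a$ is $r(a)$, and the discount factor is $\beta$.

An *information state* is a point of the probability simplex $X$ over $S$, whose corners we write as $e_s$. Interiors are taken relative to the affine hull of $X$. Logarithms written $\log$ have base two.

A finite set $\Gamma$ of vectors represents the value function $v(x)=\max_{\gamma\in\Gamma}x\cdot\gamma$. Put

$$Q^a_z=\{\beta P(z,a)\gamma\mid\gamma\in\Gamma\},\qquad G^a=\Big\{r(a)+\sum_z q_z\ \Big|\ q_z\in Q^a_z\Big\},\qquad G=\bigcup_aG^a .$$

The value function of action $a$ and the updated value function are [18]

$$f_a(x)=\max_{\gamma\in G^a}x\cdot\gamma=x\cdot r(a)+\sum_z\max_{q\in Q^a_z}x\cdot q,\qquad f(x)=\max_af_a(x).$$

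Let $\Gamma^a\subseteq G^a$ and $\Gamma'\subseteq G$ be their minimal representations. All data are rational and written out in full, and $L$ is their total length in bits.

**Problem Statement** *Given a POMDP and $\Gamma$, list the vectors of $\Gamma'$.*

We use two facts about a finite set of vectors [12, Lemma 1 and Theorem 2].

- A vector belongs to the minimal representation exactly when it is the unique maximizer at some $x\in X$. Equivalently, the region where it is a maximizer has non-empty interior.
- For every $x\in X$, the lexicographically greatest maximizer at $x$ belongs to the minimal representation.

In particular, $\Gamma'\subseteq\bigcup_a\Gamma^a$.

For $\gamma\in\Gamma^a$, define its *cell* and its *loss* by

$$C(a,\gamma)=\{x\in X\mid x\cdot\gamma=f_a(x)\},\qquad \mathrm{loss}(a,\gamma)=\min_{x\in C(a,\gamma)}\big(f(x)-x\cdot\gamma\big).$$

We measure losses against the *value range*

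$$D=\max_{s\in S}\Big(\max_{\gamma\in G}\gamma[s]-\min_{\gamma\in G}\gamma[s]\Big).$$

This number is computable in polynomial time, because the inner optimizations separate over observations. If $D=0$, then $G$ is a single vector, so we assume $D>0$. For $0\le\varepsilon\le1$, let

$$N(\varepsilon)=\big|\{(a,\gamma)\mid\gamma\in\Gamma^a,\ \mathrm{loss}(a,\gamma)\le\varepsilon D\}\big| .$$

Every loss lies in $[0,D]$, so

$$|\Gamma'|\le N(0)\le N(\varepsilon)\le N(1)=\sum_a|\Gamma^a| .$$

The first theorem shows that $N(\varepsilon)$ is essentially the largest output obtainable by giving one action a bonus of size $\varepsilon D$.

**Theorem 1** *Let $\Gamma'_{a,b}$ be the output after $b\ge0$ is added to every component of $r(a)$. If $b\le\varepsilon D$, then $|\Gamma'_{a,b}|\le N(\varepsilon)$ for all $a$. If $b>\varepsilon D$, then $N(\varepsilon)\le\sum_a|\Gamma'_{a,b}|$.*

**Proof:** The bonus translates $\Gamma^a$ and changes no cell. Each vector of $\Gamma'_{a,b}$ thus comes from a pair $(a',\gamma)$ with $\gamma\in\Gamma^{a'}$, and distinct vectors come from distinct pairs. At a point $x$ where the vector is optimal, $x\in C(a',\gamma)$ and $x\cdot\gamma+b\ge f(x)$. The pair therefore has loss at most $b$.

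Conversely, suppose $\mathrm{loss}(a,\gamma)<b$. By continuity, $x\cdot\gamma+b>f(x)$ on an open subset of $C(a,\gamma)$. Hence $\gamma+b\mathbf 1\in\Gamma'_{a,b}$. □

## 3 Computational Complexity

**Definition** *A family of instances is* polynomially $\varepsilon$-output bounded *if $N(\varepsilon)$ is at most a polynomial in $L$.*

The case $\varepsilon=1$ gives the *polynomially action-output-bounded* families of [12], on which the witness algorithm takes polynomial time [12, Theorem 8]. The class grows as $\varepsilon$ decreases. By Theorem 1, it contains every family whose output stays polynomial under reward changes slightly larger than $\varepsilon D$.

The established exact algorithms fall into three groups. Enumeration methods [15] list $G$. Cheng's methods [5] list the vertices of the linear regions of $f$. The witness algorithm, incremental pruning [4], and region-based incremental pruning [6] list every $\Gamma^a$. Already at $\varepsilon=1/2$, a single family defeats all three approaches.

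**Theorem 2** *For every $k>10$ there is an instance of size polynomial in $k$ with $N(1/2)=O(k^3)$, in which one set $\Gamma^a$ has $2^k$ vectors and one linear region of $f$ has $2^k$ vertices.*

The construction is in Appendix A.2.1. The action with $2^k$ vectors is the unique optimal action on an open set, so it cannot simply be discarded.

Section 4 solves all polynomially $1/2$-output-bounded families in polynomial time. To show that the constant cannot be lowered, we use the following assumption.

**Hypothesis H** *There is no $\kappa>0$ for which 3SAT with $m$ clauses can be decided in time $2^{O(m^{1-\kappa})}$.*

We do not assume the stronger exponential time hypothesis; see [14] for lower bounds in this weaker form. In the next theorem, an algorithm is a deterministic procedure that returns $\Gamma'$ on every input.

**Theorem 3** *Write $n=L+N(\varepsilon)$, and fix rationals $p>0$ and $0<\kappa<1$. The following statements hold even for POMDPs with two actions.*

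*(a) Under Hypothesis H, for each fixed rational $\varepsilon<1/2$, no algorithm runs in time $n^{O((\log n)^{1-\kappa})}$.*

*(b) Under Hypothesis H, for $\varepsilon=(\log L)^{-p}$, no algorithm runs in time $n^{O((\log n/\varepsilon^2)^{1-\kappa})}$.*

*(c) For $\varepsilon=L^{-p}$, an algorithm running in time polynomial in $n$ exists if and only if $\mathcal P=\mathcal{NP}$. The same holds with $L+|\Gamma'|$ in place of $n$.*

The proof is in Appendix A.3. For algorithms that are correct on all inputs, part (c) sharpens the conclusion $\mathcal{RP}=\mathcal{NP}$ of [12, Theorem 4] to $\mathcal P=\mathcal{NP}$.

## 4 The Seeded Search Algorithm

The algorithm starts from a set $Y\subseteq X$ of *seeds*. For each action, it moves from cell to adjacent cell, and it expands a cell only if the loss is at most $\varepsilon D$. Table 1 gives the procedure.

Moving between adjacent regions goes back to Smallwood and Sondik [18]. Zhang and Lee [19] also exploit adjacency, and Fukuda [7] uses it to enumerate the vertices of Minkowski sums. The difficulty here is that the cells of small loss need not form a connected set. We must show that a small, computable set of seeds reaches every component that contributes to $\Gamma'$.

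```
search(Y, ε) := {
    W := ∅
    foreach a ∈ A {
        agenda := { best(a, y) | y ∈ Y }
        expanded := ∅
        while (agenda ≠ ∅) {
            remove some γ from agenda
            if (γ ∉ expanded and loss(a, γ) ≤ εD) then {
                add γ to expanded
                add the vectors of adjacent(a, γ) to agenda
                if useful(γ) then add γ to W
            }
        }
    }
    return W
}
```

Table 1: Searching the cells of small loss.

Two cells of the same action are *adjacent* if their intersection has dimension $|S|-2$. Each vector of $G^a$ is stored together with its summands $q_z$. The next two lemmas are proved in Appendix A.1, with no assumption of general position.

**Lemma 1** *Each of the following can be computed in time polynomial in $L$ and the length of $x$.*

1. `best`$(a,x)$*: a vector of $\Gamma^a$ whose cell contains $x$. Also* `best`$(x)$*: a vector $\gamma\in\Gamma'$ with $x\cdot\gamma=f(x)$.*
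2. `loss`$(a,\gamma)$*, for $\gamma\in\Gamma^a$.*
3. `useful`$(\gamma)$*: whether $\gamma\in G$ belongs to $\Gamma'$.*
4. `adjacent`$(a,\gamma)$*, for $\gamma\in\Gamma^a$: a subset of $\Gamma^a$ containing every vector whose cell is adjacent to $C(a,\gamma)$.*

**Lemma 2** *For any action and any closed segment $I\subseteq X$, the cells of that action that meet $I$ form a connected graph under adjacency.*

Call $Y$ *$\varepsilon$-adequate* if, for every $\gamma\in\Gamma'$, some $y\in Y$ satisfies

$$f(y)-y\cdot\gamma\le\varepsilon D .$$

The seed may be far from the region where $\gamma$ is optimal, and that region may be arbitrarily small.

**Theorem 4** *If $Y$ is $\varepsilon$-adequate, then* `search`$(Y,\varepsilon)$ *returns $\Gamma'$. Its running time is at most $|Y|+N(\varepsilon)$ times a polynomial in $L$ and the lengths of $\varepsilon$ and of the longest seed.*

**Proof:** Only vectors of $\Gamma'$ enter $W$. For the other inclusion, let $\gamma^*\in\Gamma'$. Choose $a$ with $\gamma^*\in\Gamma^a$, a point $x^*$ with $x^*\cdot\gamma^*=f(x^*)$, and a seed $y$ with $f(y)-y\cdot\gamma^*\le\varepsilon D$.

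The function $f(x)-x\cdot\gamma^*$ is convex, and it is at most $\varepsilon D$ at both ends of the segment $I=[y,x^*]$. Hence, for all $x\in I$,

$$f(x)-f_a(x)\le f(x)-x\cdot\gamma^*\le\varepsilon D .$$

Every cell of $a$ that meets $I$ therefore has loss at most $\varepsilon D$. These cells include those of `best`$(a,y)$ and of $\gamma^*$. By Lemma 2, the search expands all of them, so $\gamma^*$ enters $W$.

At most $N(\varepsilon)$ pairs are expanded, and each adds polynomially many vectors to the agenda. The seeds add at most $|A||Y|$ more. Each removal from the agenda takes polynomial time by Lemma 1, if the sets are stored as tries. □

It remains to find adequate seeds without knowing $\Gamma'$. Let $u[s]=f(e_s)=\max_{\gamma\in G}\gamma[s]$, and define

$$\Delta=\max_{x\in X}\big(x\cdot u-f(x)\big).$$

This is the most that the decision maker could gain from being told the current state. For every $\gamma\in G$, the components of $u-\gamma$ lie in $[0,D]$, so $0\le\Delta\le D$. One linear program, based on (1) in Appendix A.1, gives $\Delta$ and a maximizer $x_0$.

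**Lemma 3** *The set $Y_0=\{x_0\}\cup\{e_s\mid s\in S\}$ is $\varepsilon_0$-adequate, where*

$$\varepsilon_0=\min\{\Delta/D,\ 1-\Delta/D\}\le 1/2 .$$

**Proof:** Let $\gamma\in\Gamma'$ be optimal at $x$. Then

$$\sum_sx[s]\big(f(e_s)-e_s\cdot\gamma\big)=x\cdot u-f(x)\le\Delta,$$

so $\gamma$ is within $\Delta$ of optimal at some corner. At the remaining seed,

$$f(x_0)-x_0\cdot\gamma=x_0\cdot(u-\gamma)-\Delta\le D-\Delta .$$

One of these two seeds meets the required bound. □

Smaller tolerances call for more seeds. For an integer $T\ge1$, let

$$X_T=\{x\in X\mid Tx\text{ has integer components}\},\qquad U_T=\{\mathtt{best}(y)\mid y\in X_T\}\subseteq\Gamma' .$$

Lovejoy [13] used this grid to approximate value functions. We show that a very coarse grid is adequate, using the sampling argument of Althöfer [2] and of Lipton, Markakis, and Mehta [11]. The condition involves only $U_T$, so the algorithm can check it.

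**Lemma 4** *If $\varepsilon>0$ and $\ln|U_T|\le2\varepsilon^2T$, then $X_T$ is $\varepsilon$-adequate.*

**Proof:** Let $\gamma^*\in\Gamma'$ be optimal at $x$. Draw $T$ states independently from $x$, and let $y\in X_T$ be their empirical distribution.

For $\gamma\in U_T$, put $\xi_\gamma=(y-x)\cdot(\gamma-u)$. This is an average of $T$ independent mean-zero variables, each confined to an interval of length $D$. Hoeffding's lemma [9] gives $\mathbb E\,e^{\lambda\xi_\gamma}\le e^{\lambda^2D^2/(8T)}$. With $\lambda=4\varepsilon T/D$, Jensen's inequality yields

$$\mathbb E\max_{\gamma\in U_T}\xi_\gamma\le\frac1\lambda\ln\sum_{\gamma\in U_T}\mathbb E\,e^{\lambda\xi_\gamma}\le\frac{\ln|U_T|}{\lambda}+\frac{\lambda D^2}{8T}\le\varepsilon D .$$

The set $U_T$ represents $f$ exactly on $X_T$, so

$$f(y)=\max_{\gamma\in U_T}y\cdot\gamma\le f(x)+(y-x)\cdot u+\max_{\gamma\in U_T}\xi_\gamma .$$

Since $\mathbb E\,y=x$ and $x\cdot\gamma^*=f(x)$, it follows that $\mathbb E\,[f(y)-y\cdot\gamma^*]\le\varepsilon D$. Some $y\in X_T$ satisfies this bound. □

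```
few-seeds-update := {
    compute Δ, x₀, and ε₀
    return search(Y₀, ε₀)
}

grid-update(ε) := {
    T := 1
    while (⌈log |U_T|⌉ > 2ε²T)  T := T + 1
    return search(X_T, ε)
}
```

Table 2: The two versions of seeded search.

Table 2 assembles these pieces, and we can now state the main result. In part (b), $L$ includes the length of $\varepsilon$.

**Theorem 5** *Both procedures in Table 2 return exactly $\Gamma'$ on every input.*

*(a) The first runs in time $N(\varepsilon_0)\,\mathrm{poly}(L)\le N(1/2)\,\mathrm{poly}(L)$.*

*(b) For rational $0<\varepsilon\le1$, the second runs in time*

$$\left(N(\varepsilon)+\binom{|S|+T^*}{T^*}\right)\mathrm{poly}(L),\qquad T^*=1+\left\lfloor\frac{\lceil\log|\Gamma'|\rceil}{2\varepsilon^2}\right\rfloor .$$

*This is at most $n^{O(\log n/\varepsilon^2)}$ for $n=L+N(\varepsilon)$.*

**Proof:** Part (a) follows from Lemma 3 and Theorem 4, since $x_0$ and $\varepsilon_0$ have polynomial length.

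For part (b), $U_T\subseteq\Gamma'$ implies that the loop stops with $T\le T^*$. Lemma 4 and Theorem 4 then give correctness. The total number of grid points examined is at most

$$\sum_{T=1}^{T^*}\binom{|S|+T-1}{T}\le\binom{|S|+T^*}{T^*}\le(|S|+1)^{T^*}.$$

Each has polynomial length, because $|\Gamma'|\le|A||\Gamma|^{|Z|}$. The last claim follows from $|S|\le n$ and $|\Gamma'|\le n$. □

The binomial coefficient is also at most $2^{|S|+T^*}\le2^{|S|+1}(2|\Gamma'|)^{1/(2\varepsilon^2)}$. Thus, for *every* fixed $\varepsilon>0$, a polynomially $\varepsilon$-output-bounded family is solved in polynomial time if either $|S|=O(\log L)$ or $|\Gamma'|=O(1)$.

The tolerance need not be chosen in advance. Interleave the runs for $\varepsilon=2^{-j}$, $j\ge1$, giving run $j$ a share of the time proportional to $1/j^2$. This achieves the bound $n^{O(\log n/\varepsilon^2)}$ for all $\varepsilon$ at once.

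## 5 Conclusions

An exact update does not require the complete value function of every action. Polynomial time suffices when polynomially many vectors come within half the value range of optimal. Quasi-polynomial time suffices when one half is replaced by any positive constant. Under Hypothesis H, the threshold is exact and the quasi-polynomial exponent is essentially optimal.

These are worst-case results, and we report no experiments. The first version of the algorithm uses only $|S|+1$ seeds and linear programs whose size does not depend on the output, so it is the natural one to implement. It would be useful to know how small $\varepsilon_0$ and $N(\varepsilon_0)$ are in applications.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

Let $d=|S|-1$. For distinct $\gamma,\gamma'\in\Gamma^a$, the function $x\cdot(\gamma-\gamma')$ is non-negative on $C(a,\gamma)$, non-positive on $C(a,\gamma')$, and not identically zero on $X$. Its zero set in either cell is exactly the intersection of the two cells. That intersection is therefore a proper, possibly empty, face of both. In particular, adjacent cells share a facet and lie on opposite sides of it.

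**Proof of Lemma 1:** We use the polynomial-time algorithms for linear programming and for finding the dimension and a relative interior point of a rational polyhedron [17].

The inequality $t\ge f(x)$ holds exactly when there are numbers $t_{b,z}$ with

$$t_{b,z}\ge x\cdot q\quad(b\in A,\ z\in Z,\ q\in Q^b_z),\qquad t\ge x\cdot r(b)+\sum_zt_{b,z}\quad(b\in A).\tag{1}$$

If $\gamma=r(a)+\sum_zq_z$, then $C(a,\gamma)$ consists of the $x\in X$ with

$$x\cdot q_z\ge x\cdot q\quad(z\in Z,\ q\in Q^a_z).\tag{2}$$

Both systems have polynomial size.

*Part 1.* For each $z$, choose $q_z\in Q^a_z$ to maximize $(x\cdot q,q[1],\dots,q[|S|])$ lexicographically. Lexicographic order respects addition, so $r(a)+\sum_zq_z$ is the lexicographically greatest maximizer at $x$ in $G^a$. It therefore belongs to $\Gamma^a$. Comparing the results for all actions in the same order gives `best`$(x)$.

*Part 2.* Minimize $t-x\cdot\gamma$ subject to $x\in X$, (1), and (2).

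*Part 3.* We must decide whether $R=\{x\in X\mid f(x)\le x\cdot\gamma\}$ has non-empty interior. Maximize $\eta\ge0$ subject to $y\ge0$ and $y+\eta e_s\in R$ for all $s$, using one copy of (1) for each $s$. A solution with $\eta>0$ gives $|S|$ affinely independent points of $R$. Conversely, if $x$ is interior to $R$, then $y=(1-\eta)x$ is feasible for small $\eta>0$.

*Part 4.* Find an interior point $c$ of $C(a,\gamma)$. For each inequality of (2) that defines a facet, find a point $y$ in the relative interior of that facet. If $y$ is interior to $X$, choose each summand to maximize

$$\big(y\cdot q,\ (y-c)\cdot q,\ q[1],\dots,q[|S|]\big)$$

lexicographically, and output the resulting vector. This vector equals `best`$(a,y+\eta(y-c))$ for all small $\eta>0$, so it belongs to $\Gamma^a$.

Now let $C(a,\gamma')$ be adjacent to $C(a,\gamma)$. Around any relative interior point $y$ of their common facet, a small ball has one half in each cell. Thus $y$ is interior to $X$, and the facet is defined by an inequality of (2). For small $\eta>0$, the point $y+\eta(y-c)$ is interior to $C(a,\gamma')$ and so lies in no other cell. Hence $\gamma'$ is output. □

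**Proof of Lemma 2:** Let $\mathcal C$ be the set of cells that meet $I$. The other cells are closed and finite in number. For small $\rho>0$, the convex set $O=\{x\in X\mid\mathrm{dist}(x,I)<\rho\}$ therefore meets only cells of $\mathcal C$. It contains interior points of each of them.

Given two cells of $\mathcal C$, choose $x\in O$ interior to the first. Choose $x'\in O$ interior to the second so that $[x,x']$ avoids every face of dimension at most $d-2$ of every cell. This is possible because the bad choices of $x'$ lie in finitely many affine subspaces of dimension at most $d-1$.

The segment $[x,x']$ lies in $O$, so the cells of $\mathcal C$ cover it. Since it is connected, some chain of these cells leads from the first cell to the second, with consecutive members sharing a point of the segment. By the choice of $x'$, consecutive members are adjacent. □

### A.2 Constructed POMDPs

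The next lemma, a variant of [12, Theorem 9], lets us specify an instance by writing each $f_a$ as a sum of maxima of linear functions.

**Lemma 5** *Let rational vectors $\lambda^a_{z,j}\in\mathbb Q^S$ be given for $a\in A$, $z\in Z$, and $1\le j\le K$, where $K<|S|$. In polynomial time one can construct an instance with $|\Gamma|=K$ and*

$$G^a=\Big\{\sum_z\lambda^a_{z,j(z)}\ \Big|\ j:Z\to\{1,\dots,K\}\Big\}.$$

**Proof:** Number the states. Choose an integer $c$ such that every $\lambda^a_{z,j}[s]+c$ is non-negative. Choose a positive integer $R$ with $R\ge\sum_{z,j}(\lambda^a_{z,j}[s]+c)$ for all $a$ and $s$.

Set $\beta=1$, $\Gamma=\{Re_1,\dots,Re_K\}$, and $r(a)=-c|Z|\mathbf 1$. For $j\le K$, let

$$P(z,a)[s,j]=(\lambda^a_{z,j}[s]+c)/R .$$

Assign the remaining probability to state $K+1$ with the first observation. Then $P(z,a)(Re_j)=\lambda^a_{z,j}+c\mathbf 1$, and the reward cancels the added constants. □

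Any rational discount factor $\beta>0$ can be used instead by dividing $\Gamma$ by $\beta$. In applying the lemma, we regard a constant $c$ as the linear function $x\cdot c\mathbf 1$. We pad short lists by repetition and short sums by zero terms.

#### A.2.1 Proof of Theorem 2

Let $S=\{0,1,\dots,k\}$. By Lemma 5 with $K=2$, there is an instance with actions $a,b,c_1,\dots,c_k$ and

$$f_a(x)=x[0]+\frac1k\sum_{z=1}^k\max\{0,\ x[z]-x[0]\},$$

$$f_b(x)=1-x[0],\qquad f_{c_z}(x)=\Big(1-\frac1k\Big)x[0]+x[z].$$

The vectors of $G^a$ are $\gamma_B=e_0+\frac1k\sum_{z\in B}(e_z-e_0)$ for $B\subseteq\{1,\dots,k\}$. All components of vectors in $G$ lie in $[0,1]$, and both extremes occur at state $0$. Thus $D=1$.

The vector $\gamma_B$ is the unique maximizer in $G^a$ at the information state proportional to $e_0+2\sum_{z\in B}e_z$. Hence $|\Gamma^a|=2^k$.

On $C(a,\gamma_B)$ we have $x[z]\ge x[0]$ for all $z\in B$. If $|B|\ge4$, this forces $x[0]\le1/5$, and so

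$$f(x)-f_a(x)\ge f_b(x)-f_a(x)\ge1-2x[0]-\frac1k\ge\frac35-\frac1k>\frac12 .$$

Therefore $N(1/2)\le k+1+\sum_{j\le3}\binom kj=O(k^3)$.

Finally, $\gamma_\emptyset=e_0$ is optimal exactly on

$$\{x\in X\mid x[z]\le x[0]/k\text{ for }1\le z\le k\}.$$

The actions $c_z$ make these inequalities necessary. They are sufficient because they imply $f_a(x)=x[0]\ge1/2$. The projective map $x\mapsto(x[z]/x[0])_{z\ge1}$ takes this region bijectively onto the cube $[0,1/k]^k$, so it has $2^k$ vertices. In its interior, $a$ is the only optimal action. □

### A.3 Proof of Theorem 3

A *game* consists of a bipartite graph, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Its *value* is the largest fraction of edges satisfied by a labeling of the vertices. We use the following consequence of the two-query PCP theorem of Moshkovitz and Raz [16].

*For each fixed $\delta>0$, there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT formulas with $m$ clauses to games with $M\le m^{1+o(1)}$ edges. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\delta$.*

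In our reductions, one action plays the game, while the other becomes attractive whenever the information state weights the edges incorrectly. Grouping vertices into large blocks and penalizing uneven weights are familiar from work on free games and equilibria [1, 3]. The Hadamard-type penalty in part (b) is a simple relative of one used by Golowich [8].

**Encoding the game.** Assume that $|\Sigma|\ge2$ and that $M$ is large, and delete isolated vertices. Given integers $t,\ell$ with $t\ell\ge M$, divide the left vertices into $t$ blocks of exactly $\ell$ vertices, adding dummy vertices as needed. Let $E_i$ be the set of edges at block $i$, and let $w_i=|E_i|/M$.

A state is a pair $(i,\sigma)$, where $\sigma\in\Sigma^\ell$ labels block $i$. For $x\in X$, define

$$\mu_i(x)=\sum_\sigma x[(i,\sigma)],\qquad \theta(x)=\sum_i\max\{0,\ \mu_i(x)-w_i\}=\tfrac12\|\mu(x)-w\|_1 .$$

For a right vertex $z$ and a label $b$, let $\lambda_{z,b}[(i,\sigma)]$ be the fraction of edges in $E_i$ that end at $z$ and are satisfied by $\sigma$ and $b$. This is zero if $E_i$ is empty. Put

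$$g(x)=\sum_z\max_{b\in\Sigma}x\cdot\lambda_{z,b}.$$

For every labeling $b(\cdot)$ of the right vertices, the vector $\sum_z\lambda_{z,b(z)}$ has components in $[0,1]$.

**Lemma 6** *If the game has value $1$, some $x$ has $\mu(x)=w$ and $g(x)=1$. If it has value at most $\delta$, then $g(x)\le\delta+\theta(x)$ for all $x$.*

**Proof:** In the first case, put mass $w_i$ on the restriction of a satisfying labeling to block $i$.

In the second case, fix a right labeling that attains $g(x)$. Let $\alpha_i\in[0,1]$ be the largest fraction of $E_i$ that a labeling of block $i$ satisfies together with it, with $\alpha_i=0$ if $E_i$ is empty. The blocks are disjoint, so $\sum_iw_i\alpha_i\le\delta$. Hence

$$g(x)\le\sum_i\mu_i(x)\alpha_i\le\sum_iw_i\alpha_i+\theta(x)\le\delta+\theta(x).\qquad\square$$

**Deciding the formula.** In each part we apply Lemma 5 to obtain an instance with actions $1$ and $2$ and the following properties.

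1. $D\le1$.
2. If the formula is satisfiable, then $f_1(x)>f_2(x)$ for some $x$.
3. If it is unsatisfiable, then $f_2(x)-f_1(x)>\varepsilon$ for all $x$.

In the unsatisfiable case, no vector of action $1$ is counted by $N(\varepsilon)$. Thus $n\le n_0=L+|G^2|$ and $\Gamma'\subseteq G^2$. In the satisfiable case, $\Gamma'\not\subseteq G^2$.

We now use the time-limit argument of Lawler, Lenstra, and Rinnooy Kan [10]. Run the supposed algorithm for the time allowed at $n_0$. If it has not stopped, the formula is satisfiable. Otherwise, list $G^2$ and test whether it contains the output. This decides the formula in time polynomial in $n_0$ and the time limit.

**Part (a).** Let $\delta=(1/2-\varepsilon)/2\le1/4$ and $t=\ell=\lceil\sqrt M\rceil$. Define

$$f_1(x)=\frac{g(x)}2,\qquad f_2(x)=\frac12\sum_{i=1}^t\max\{w_i,\mu_i(x)\}-\delta=\frac{1+\theta(x)}2-\delta .$$

Vectors of $G^1$ have components in $[0,1/2]$, and vectors of $G^2$ have components in $[-\delta,1-\delta]$. Thus $D\le1$.

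For a satisfiable formula, Lemma 6 gives a point where $f_1=1/2>f_2$. For an unsatisfiable formula, it gives, everywhere,

$$f_2-f_1\ge\frac12-\frac{3\delta}2>\frac12-2\delta=\varepsilon .$$

Since $|S|=t|\Sigma|^\ell$ and $|G^2|\le2^t$, we have $\log n_0=O(\sqrt M)$. The supposed algorithm would decide the formula in time $2^{O(M^{1-\kappa/2})}$. As $M\le m^{1+o(1)}$, this contradicts Hypothesis H.

**Part (b).** Take $\delta=1/2$. Let $\ell$ be the least integer with $\ell^{2+2p}\ge1024M$. Let $\rho$ be the power of two with $\ell^p/32<\rho\le\ell^p/16$, and put $t=\ell\rho^2$. Then $t\ell\ge M$.

Divide the blocks into $\ell$ groups of $\rho^2$ blocks each. A superscript $(j)$ denotes restriction to group $j$. Let $\mathcal H$ consist of the rows of a Hadamard matrix of order $\rho^2$ and their negatives. Orthogonality of the rows gives, for every $y\in\mathbb R^{\rho^2}$,

$$\max_{h\in\mathcal H}h\cdot y\ge\|y\|_2\ge\|y\|_1/\rho .$$

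Define

$$f_1(x)=\frac{g(x)-3/4}{2\rho},\qquad f_2(x)=\frac14\sum_{j=1}^{\ell}\max_{h\in\mathcal H}h\cdot(\mu(x)-w)^{(j)}\ \ge\ \frac{\theta(x)}{2\rho}.$$

A component of a vector in $G^2$ has the form $(h_i-h\cdot w)/4$ with $h\in\{-1,1\}^t$. All vectors of $G$ therefore have components in $[-1/2,1/2]$, and $D\le1$.

For a satisfiable formula, Lemma 6 gives a point where $f_1>0=f_2$. For an unsatisfiable formula, it gives, everywhere,

$$f_2-f_1\ge\frac1{8\rho}\ge2\ell^{-p}>(\log L)^{-p}=\varepsilon,$$

because $L\ge|S|\ge2^\ell$.

Here $\log L=O(\ell)$ and $|G^2|\le(2\rho^2)^\ell$. Thus $\varepsilon^{-2}=O(\ell^{2p})$ and $\log n_0=O(\ell\log\ell)$. The logarithm of the time needed to decide the formula would be

$$O\Big(\ell\log\ell\cdot(\ell^{1+2p}\log\ell)^{1-\kappa}\Big)=O\big(\ell^{2+2p-\kappa}\big)=O\big(M^{1-\kappa/(2+2p)}\big).$$

This again contradicts Hypothesis H.

**Part (c).** Take $\delta=1/2$, $\ell=1$, and $t=M$. Define

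$$f_1(x)=\frac{g(x)-3/4}{2t},\qquad f_2(x)=\frac12\max_i\big(\mu_i(x)-w_i\big)\ \ge\ \frac{\theta(x)}{2t}.$$

All components lie in $[-1/2,1/2]$. A satisfiable formula gives a point where $f_1>0=f_2$, and an unsatisfiable one gives $f_2-f_1\ge1/(8t)$ everywhere.

Add polynomially many zero terms to the sums, so that $L^{-p}<1/(8t)$. Since $|G^2|\le t$, the number $n_0$ is polynomial in $m$. An algorithm polynomial in $n$ would therefore imply $\mathcal P=\mathcal{NP}$. So would an algorithm polynomial in $L+|\Gamma'|$, because $L+|\Gamma'|\le n$.

The converse follows the argument of [12]. Suppose $\mathcal P=\mathcal{NP}$, and maintain a set $U\subseteq\Gamma'$, starting with `best`$(e_s)$ for any $s$. Finding $\gamma\in G$ and $x\in X$ with $x\cdot\gamma>\max_{\gamma'\in U}x\cdot\gamma'$ is an $\mathcal{NP}$ search problem: guess the action and the summands, then solve a linear program. If there is no solution, then $U=\Gamma'$. Otherwise `best`$(x)$ is a new vector of $\Gamma'$, and we add it to $U$. The total time is polynomial in $L+|\Gamma'|$. □
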